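\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\sr}{\mathsf{SR}}
\newcommand{\reg}{\mathsf{Reg}}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\title{Swap Regret Minimization from Gradient Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study swap regret for Lipschitz convex losses when the learner sees only one noisy subgradient per round, taken at the point it played. On the unit interval, we give a polynomial-time algorithm with $O(\sqrt{T\log T})$ expected swap regret against adaptive adversaries. The best previous bound, $O(\sqrt T\log T)$, assumes that the whole loss function is revealed. In every fixed dimension $d$ we obtain $\widetilde O(T^{d/(d+1)})$, and we prove that this exponent is optimal for our feedback model. The main tool is a constant-size set of probes whose gradients rule out every profitable swap. Each probe is played with probability inversely proportional to its cost, and convexity makes the costly probes informative enough to offset their rarity. As consequences, quantile forecasts with near-optimal pinball swap regret can be made from the coverage bit alone, and players with noisy gradients can reach an $\varepsilon$-correlated equilibrium of a convex game on intervals in $\widetilde O(\varepsilon^{-2})$ rounds.
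\end{abstract}

\section{Introduction}

A learner has low swap regret if it could not have done much better by replacing each of its actions with another one according to a fixed rule. This guarantee underlies convergence to correlated equilibria and decision-theoretic notions of calibration \cite{FV97,BM07}. For actions $x_1,\ldots,x_T$ in a convex body $\cX\subseteq\R^d$ and losses $\ell_1,\ldots,\ell_T$, the swap regret is
\begin{equation}\label{eq:sr}
\sr:=\sup_{\sigma:\cX\to\cX}\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(\sigma(x_t))\big).
\end{equation}

Fishelson et al.\ \cite{FKO25} began the study of this quantity for nonlinear losses. For Lipschitz losses they proved a bound of $\widetilde O(T^{(d+1)/(d+2)})$, for the variant of \eqref{eq:sr} that averages over the learner's randomization inside the supremum. Hu, Schneider, and Wu \cite{HSW26} then obtained $O(\sqrt T\log T)$ for Lipschitz convex losses on an interval. Both works assume that each loss function is revealed in full.

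Online convex optimization usually asks for much less. One subgradient at the played point, even a noisy one, suffices for $O(\sqrt T)$ external regret \cite{Zin03}. Often nothing more is available. A retailer sees whether stock was left over but does not see lost demand, and a player in a game may know its own marginal cost without seeing the actions of the others.

For external regret, subgradients suffice because each loss can be replaced by its linearization. As noted in \cite{HSW26}, this reduction breaks down for swap regret. In fact the linearized swap regret cannot be made sublinear. Let every loss be $|x-v|$, with $v$ drawn once uniformly from $[1/3,2/3]$. A learner who sees only gradients almost surely never plays $v$. Each point it plays then has the same gradient $\pm1$ in all rounds, and the linearized swap regret is at least $T/3$. To control its true swap regret, the learner must learn where the loss turns upward, and it can do so only by playing there. This raises the question: \emph{what is the optimal swap regret under gradient feedback, and does the rate $\sqrt T$ survive on the interval?}

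\subsection{Our Contributions}

We show that it survives, and we determine the optimal exponent in every dimension. Norms are Euclidean unless marked otherwise, and hidden constants may depend on $d$ and $\cX$.

\begin{problem}[Swap regret minimization from gradient feedback]\label{prob:main}
In each round $t=1,\ldots,T$:
\begin{enumerate}
\item The adversary, knowing the past, secretly chooses a convex loss $\ell_t:\cX\to\R$ and a subgradient $g_t(x)$ with $\|g_t(x)\|\le1$ at each $x\in\cX$.
\item The learner draws $x_t\in\cX$ and incurs $\ell_t(x_t)$.
\item The learner observes only a random vector $\hat g_t$ with $\|\hat g_t\|\le1$, whose mean given everything so far is $g_t(x_t)$.
\end{enumerate}
The learner aims to minimize $\E[\sr]$.
\end{problem}

\begin{theorem}\label{thm:interval}
For $\cX=[0,1]$ and every $T\ge2$, there is a learner for Problem~\ref{prob:main} that runs in $\mathrm{poly}(T)$ time and guarantees
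\[
\E[\sr]=O\big(\sqrt{T\log T}\big).
\]
Given $\delta\in(0,1/T]$, it can instead be tuned so that $\sr=O\big(\sqrt{T\log T\log(1/\delta)}\big)$ with probability at least $1-\delta$.
\end{theorem}

Linear losses with random signs force $\Omega(\sqrt T)$ external regret, so the bound in expectation is optimal up to a factor of $\sqrt{\log T}$. It also improves the full-information bound of \cite{HSW26} by that factor.

\begin{theorem}\label{thm:dim}
Fix $d\ge2$ and a convex body $\cX\subseteq\R^d$. For every $T\ge2$, there is a learner for Problem~\ref{prob:main} that guarantees
\[
\E[\sr]=O\big(T^{d/(d+1)}(\log T)^{3/(d+1)}\big).
\]
It runs in $\mathrm{poly}(T)$ time given uniform samples from $\cX$.
\end{theorem}

This improves the exponent $(d+1)/(d+2)$ for convex losses. Fishelson et al.\ \cite{FKO25} reach the exponent $d/(d+1)$ assuming full information and strong convexity.

\begin{theorem}\label{thm:lower}
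Fix $d\ge2$ and let $\cX=[-1,1]^d$. For every sufficiently large $T$ and every learner for Problem~\ref{prob:main}, some oblivious adversary forces
\[
\E[\sr]\ge T^{d/(d+1)}\exp\big(-O(\sqrt{\log T})\big).
\]
\end{theorem}

The upper bounds cover exact subgradients as a special case. Our proof of Theorem~\ref{thm:lower} uses the noise in the feedback, so we do not claim it for exact subgradients.

\subsubsection{Implications for Quantile Forecasting and Games}

The pinball loss for the $q$-quantile is $(\I[y\le x]-q)(x-y)$. Its swap regret is the quantile calibration error studied in \cite{HSW26}. Both $\I[y\le x]-q$ and $\I[y<x]-q$ are subgradients in $x$, so Theorem~\ref{thm:interval} gives the following.

\begin{corollary}\label{cor:quantile}
Let $y_1,\ldots,y_T\in[0,1]$ be chosen adaptively. A forecaster that observes only $\I[y_t\le x_t]$, or only $\I[y_t<x_t]$, can guarantee $O(\sqrt{T\log T})$ expected swap regret for the pinball loss.
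\end{corollary}

The first bit is the feedback used by adaptive conformal inference \cite{GC21}. The second is available to a newsvendor with censored demand \cite{HR09}, whose cost is a multiple of the pinball loss.

Next consider a game in which each player's cost is convex in that player's own action. From one player's point of view, the others form an adaptive adversary. The gain from its best deviation under the empirical distribution of play is $\sr/T$.

\begin{corollary}
Suppose that each player acts in a $d$-dimensional convex body and receives feedback as in Problem~\ref{prob:main}. There are uncoupled dynamics under which, after $\widetilde O(\varepsilon^{-(d+1)})$ rounds, each player's best deviation from the empirical distribution of play gains at most $\varepsilon$ in expectation.
\end{corollary}

\subsection{Technical Overview}

This subsection is informal. Let $\gamma$ be the regret per round that we can afford, and pretend at first that the learner knows the expected loss of the coming round.

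\paragraph{Bins at many scales.}
On the interval we use the multi-scale binning of \cite{HSW26}. For some scale $r$, a grid of spacing about $r$ has a point with slope $O(\gamma/r)$, and within distance $O(r)$ on either side the loss slopes outward by at least $\gamma/r$. The first condition controls swaps to nearby points. The second gives distant swaps a negative drift, which sampling noise overcomes by only $O(r/\gamma)$. There are $O(1/r)$ bins at scale $r$, so each scale contributes $O(1/\gamma)$.

\paragraph{Paying for probes.}
Under gradient feedback, an outward slope must be measured by playing the point in question. If the slope is $m$, this costs about $rm$, which may far exceed $\gamma$. We therefore play the probe with probability about $\gamma/(rm)$. The importance-weighted estimate of the slope then has mean $m$ and variance $O(rm/\gamma)$. The ratio of variance to mean, which determines how far noise can overcome drift, is $O(r/\gamma)$ for every $m$. The probes are actions too and have their own swap regret. Since they lie on the same grid, the same measurements control it.

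\paragraph{Higher dimensions.}
Here the scale $r$ is the diameter of the set $K$ of $\gamma$-optimal points. A net of $\widetilde O(1/(r\gamma^{d-1}))$ points contains an anchor deep inside $K$ and a constant number of probes around $K$. We show that for each distant target, some probe has a slope towards that target at least proportional to its cost divided by $r$. The gain of a swap is then bounded by three gradient terms, along a path from the played point through the anchor and that probe to the target.

\paragraph{Playing without knowing the loss.}
All the conditions above are affine in the gradients. A potential function and one linear program per round remove the assumption that the expected loss is known.

\paragraph{The lower bound.}
A narrow valley visits about $\gamma^{-(d-1)}$ locations, staying $\gamma^{-2}$ rounds at each. A learner that follows it uses many actions and pays for noise along the valley. A learner that does not follow it accumulates unbalanced gradients, which it may hope to cancel later. We tilt the losses over previously visited regions by random signs, so that with probability $T^{-o(1)}$ no later round can undo a profitable swap.

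\subsection{Related Work}

Appendix~\ref{app:related} discusses earlier results and the origins of the techniques we use.

\section{Preliminaries}

For a finite set $P\subseteq\cX$, let $\cG$ be the set of maps $g:P\to[-1,1]^d$ for which there are numbers $(f(p))_{p\in P}$ satisfying
\[
f(p')\ge f(p)+\ip{g(p)}{p'-p}\qquad\text{for all }p,p'\in P.
\]
We call its elements \emph{fields}. The set $\cG$ is a polytope, and it contains the restriction of every $g_t$ to $P$. A field $g$ consists of subgradients of the $\sqrt d$-Lipschitz convex function $f(x):=\max_{p}\{f(p)+\ip{g(p)}{x-p}\}$. When $d=1$, fields are nondecreasing.

Our learners assign each round to a \emph{bin} $\theta$, which determines the point $p_\theta$ that is played. Let $T_\theta$ be the set of rounds assigned to $\theta$. Allowing a separate swap for each bin can only increase the regret, so
\begin{equation}\label{eq:bins}
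\sr\le\sum_\theta\reg_\theta,\qquad\text{where }\reg_\theta:=\sup_{s\in\cX}\sum_{t\in T_\theta}\big(\ell_t(p_\theta)-\ell_t(s)\big)\ge0.
\end{equation}
Equality holds when distinct bins have distinct points. We also use two classical facts.

\begin{lemma}[\cite{John48}]\label{lm:john}
For every convex body $K\subseteq\R^d$, there are a point $z$ and an origin-centered ellipsoid $E$ with $z+E\subseteq K\subseteq z+dE$.
\end{lemma}

\begin{lemma}[$\varepsilon$-net theorem for ellipsoids \cite{HW87,BEHW89}]\label{lm:net}
Let $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, a sample of $O(\varepsilon^{-1}\log(1/(\varepsilon\delta)))$ uniform points of $\cX$ meets every ellipsoid in $\cX$ of volume at least $\varepsilon\operatorname{vol}(\cX)$.
\end{lemma}

\section{Plans and Tests}\label{sec:master}

This section reduces the design of a learner to a statement about one known field. Fix a finite $P\subseteq\cX$ and a finite set $\cA$ of \emph{plans}. Each plan $a$ comes with a distribution $\pi_a$ on $P$. In round $t$ the learner draws a plan $a_t$ and then plays $x_t\sim\pi_{a_t}$.

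A test pairs a quantity we want to keep small, which may be unobservable, with an observable estimate of it.

\begin{definition}\label{def:test}
A \emph{test} $c$ consists of a rate $\eta_c>0$, a payoff $U_c(a,x,\ell,g)$, an estimate $Y_c(a,x,\hat g)$ that is affine in $\hat g$, and a variance bound $v_c(a)$. For every plan $a$ and every move of the adversary, with $x\sim\pi_a$ and $\hat g$ the feedback at $x$, we require
\[
\eta_c|U_c|\le\tfrac12,\qquad \eta_c|Y_c|\le\tfrac12,\qquad \E[U_c]\le\E[Y_c],\qquad \E[U_c^2+Y_c^2]\le v_c(a).
\]
Write $\mu_c(a,g):=\E_{x\sim\pi_a}Y_c(a,x,g(x))$. Given a finite family of tests, a plan $a$ \emph{certifies} a field $g$ if
\[
\mu_c(a,g)+3\eta_cv_c(a)\le0\qquad\text{for every test }c.
\]
\end{definition}

Let $U_{c,t},Y_{c,t},v_{c,t}$ be the values in round $t$, and put $S_c:=\sum_{t=1}^TU_{c,t}$ and $\Phi_0:=\sum_c1/\eta_c$.

\begin{lemma}\label{lm:master}
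Suppose that every field is certified by some plan. Suppose also that the tests are partitioned into groups $\mathcal C_\theta$, each with at most $n$ tests and a common rate $\eta_\theta$. Then there is a learner with
\begin{equation}\label{eq:master}
\E\Big[\sum_\theta\max_{c\in\mathcal C_\theta}(S_c)_+\Big]\le(2\ln n+4)\sum_\theta\frac1{\eta_\theta}.
\end{equation}
With probability at least $1-\delta$, it also has $S_c\le(2/\eta_c)\ln(4\eta_c\Phi_0/\delta)$ for all $c$. In each round it solves one linear program of size polynomial in $|P|$ and $|\cA|$.
\end{lemma}

\begin{proof}
Define
\[
W_{c,t}:=\exp\sum_{i\le t}\big(\eta_cY_{c,i}+2\eta_c^2v_{c,i}\big),\qquad
V_{c,t}:=\exp\sum_{i\le t}\big(\eta_c(U_{c,i}-Y_{c,i})-2\eta_c^2v_{c,i}\big).
\]
Then $\eta_cS_c=\ln W_{c,T}+\ln V_{c,T}$, and the learner can compute $W_{c,t}$.

Condition on the past, on the adversary's move in round $t$, and on $a_t=a$. We use $e^z\le1+z+z^2$ for $z\le1$. First,
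\[
\E\, e^{\eta_c(U_{c,t}-Y_{c,t})}\le1+2\eta_c^2v_c(a),
\]
so $\E[V_{c,T}]\le1$ however the plans are chosen. Second, since $Y_c$ is affine in the feedback,
\[
\E\big[W_{c,t}/W_{c,t-1}\big]\le Q_c(a,g_t),\qquad\text{where }
Q_c(a,g):=e^{2\eta_c^2v_c(a)}\big(1+\eta_c\mu_c(a,g)+\eta_c^2v_c(a)\big).
\]
The function $Q_c(a,\cdot)$ is affine. If $a$ certifies $g$, then $Q_c(a,g)\le\exp(\eta_c\mu_c(a,g)+3\eta_c^2v_c(a))\le1$.

Let $\Phi_t:=\sum_cW_{c,t}/\eta_c$, and define
\[
\Psi_t(a,g):=\frac1{\Phi_{t-1}}\sum_c\frac{W_{c,t-1}}{\eta_c}\,Q_c(a,g).
\]
By hypothesis, $\max_{g\in\cG}\min_a\Psi_t(a,g)\le1$. The minimax theorem gives a distribution $\kappa$ on $\cA$ with $\max_{g\in\cG}\E_{a\sim\kappa}\Psi_t(a,g)\le1$. Dualizing the maximum over $\cG$ turns the search for $\kappa$ into a linear program of the stated size. The learner draws $a_t$ from any distribution of value at most $1+1/T$; this slack permits rounding the coefficients. Hence $\E[\Phi_T]\le e\Phi_0$, and
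\begin{equation}\label{eq:potential}
\E\Big[\sum_c\frac{W_{c,T}+V_{c,T}}{\eta_c}\Big]\le4\Phi_0\le4n\sum_\theta\frac1{\eta_\theta}.
\end{equation}
Since $\ln z\le\ln n+z/n$, each group satisfies
\[
\eta_\theta\max_{c\in\mathcal C_\theta}(S_c)_+\le2\ln n+\frac1n\sum_{c\in\mathcal C_\theta}(W_{c,T}+V_{c,T}).
\]
Dividing by $\eta_\theta$, summing, and using \eqref{eq:potential} proves \eqref{eq:master}. Finally, by \eqref{eq:potential} and Markov's inequality, with probability at least $1-\delta$ both $W_{c,T}$ and $V_{c,T}$ are at most $4\eta_c\Phi_0/\delta$ for every $c$.
\end{proof}

\section{The Unit Interval}\label{sec:interval}

Let $\gamma\le1/2$ be a power of two, and let $P$ be the set of multiples of $\gamma$ in $[0,1]$. We use the dyadic intervals $I=[L,R]$ of lengths $r\in\{1,1/2,\ldots,2\gamma\}$, and write $M$ for the midpoint of $I$.

\subsection{Bracketing the Minimum}

The next lemma is a dyadic form of the slope conditions in \cite{HSW26}.

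\begin{lemma}\label{lm:bracket}
For every field $g$, there are a dyadic interval $[L,R]$ of length $r\ge2\gamma$ and a point $b\in\{L,M,R\}$ such that
\[
|g(b)|\le2\gamma/r,\qquad g(L)\le-\gamma/r\ \text{ if }L>0,\qquad g(R)\ge\gamma/r\ \text{ if }R<1.
\]
\end{lemma}

\begin{proof}
Take a shortest interval satisfying the last two conditions; $[0,1]$ satisfies them vacuously. Suppose that $|g|>2\gamma/r$ at all of $L,M,R$. Then $r>2\gamma$, because $|g|\le1$. If $g(M)>0$, then $[L,M]$ satisfies the two conditions, and otherwise $[M,R]$ does. This contradicts minimality.
\end{proof}

\subsection{The Learner}

\paragraph{Plans.}
A plan is a tuple $(I,b,m_L,m_R)$, where $b\in\{L,M,R\}$ and $m_L,m_R$ are powers of two in $[\gamma/r,1]$. Its distribution $\pi$ puts mass $\gamma/(4rm_L)$ on $L$ if $L>0$, and mass $\gamma/(4rm_R)$ on $R$ if $R<1$. The remaining mass is added to $b$.

\paragraph{Bins and tests.}
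A bin is a pair $\theta=(I,p)$ with $p\in\{L,M,R\}$. It receives the rounds in which the plan has interval $I$ and the learner plays $p$. Its tests have rate $\eta_\theta:=\gamma/(40r)$. On plans with another interval, they have $U=Y=v=0$. On plans with interval $I$, they are as follows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c|c}
\text{test}&U&Y&v\\\hline
\pm&\pm r\,\I[x=p]\,g(p)-3\gamma&\pm r\,\I[x=p]\,\hat g-3\gamma&13r^2\\
\text{left (if }L>0)&\I[x=p]\,g(L)&\frac{\pi(p)}{\pi(L)}\I[x=L]\,\hat g&2\pi(p)/\pi(L)\\
\text{right (if }R<1)&-\I[x=p]\,g(R)&-\frac{\pi(p)}{\pi(R)}\I[x=R]\,\hat g&2\pi(p)/\pi(R)
\end{array}
\]

\begin{lemma}\label{lm:cert1}
These tests satisfy Definition~\ref{def:test}, and every field is certified by some plan.
\end{lemma}

\begin{proof}
In each row $\E[U]=\E[Y]$. In the first row, $|U|$ and $|Y|$ are at most $r+3\gamma\le5r/2$, which gives the other requirements. For the right test, $|U|\le1$ and $|Y|\le1/\pi(R)\le4r/\gamma$. Moreover $\E[U^2]\le\pi(p)$ and $\E[Y^2]\le\pi(p)^2/\pi(R)$. The left test is symmetric.

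Given a field $g$, take $I$ and $b$ from Lemma~\ref{lm:bracket}. If $R<1$, choose $m_R$ with $m_R\le g(R)<2m_R$. If $L>0$, choose $m_L$ with $m_L\le-g(L)<2m_L$. Then
\[
\pi(p)|g(p)|\le2\gamma/r\qquad\text{for each }p\in\{L,M,R\}.
\]
For $p=b$ this follows from the lemma, and for $p\ne b$ from the definition of $\pi$. So the tests in the first row satisfy
\[
\mu+3\eta_\theta v\le2\gamma-3\gamma+\tfrac{39}{40}\gamma r\le0.
\]
For the right test, $1/\pi(R)\le4rm_R/\gamma$ gives
\[
\mu+3\eta_\theta v\le-\pi(p)m_R+\frac{3\gamma}{40r}\cdot\frac{8\pi(p)\,rm_R}{\gamma}\le0.
\]
The left test is again symmetric, and the tests of all other intervals vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Run the learner of Lemma~\ref{lm:master}, with the tests grouped by bin. Fix a bin $\theta=(I,p)$ and a target $s\in[0,1]$, and let $\bar s$ be the point of $I$ nearest to $s$. By convexity,
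\[
\ell_t(p)-\ell_t(s)\le g_t(p)(p-\bar s)+g_t(\bar s)(\bar s-s).
\]
Sum over $t\in T_\theta$, and let $n_I$ be the number of rounds whose plan has interval $I$. The first terms contribute at most
\[
r\Big|\sum_{t\in T_\theta}g_t(p)\Big|=\max(S_+,S_-)+3\gamma n_I.
\]
The second terms contribute $0$ if $s\in I$, at most $(S_{\rm left})_+$ if $s<L$, and at most $(S_{\rm right})_+$ if $s>R$. Each interval has three bins, so \eqref{eq:bins} gives
\begin{equation}\label{eq:sr1}
\sr\le9\gamma T+2\sum_\theta\max_{c\in\mathcal C_\theta}(S_c)_+.
\end{equation}
There are $3/r$ bins at scale $r$, so $\sum_\theta1/\eta_\theta=120\gamma^{-1}\log_2(1/\gamma)$. By \eqref{eq:master} with $n=4$,
\[
\E[\sr]=O\big(\gamma T+\gamma^{-1}\log(1/\gamma)\big).
\]
Taking $\gamma=\Theta(\sqrt{(\log T)/T})$ proves the first claim.

For the second claim, the tail bound in Lemma~\ref{lm:master} and \eqref{eq:sr1} give
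\[
\sr=O\big(\gamma T+\gamma^{-1}\log(1/\gamma)\log(1/(\gamma\delta))\big)
\]
with probability at least $1-\delta$. Take $\gamma=\Theta(\sqrt{\log T\log(1/\delta)/T})$, or use $\sr\le T$ if this exceeds $1/2$. In both cases there are $\mathrm{poly}(T)$ points, plans and tests.
\end{proof}

\section{Higher Dimensions}\label{sec:dim}

By rescaling, assume that $\cX$ has diameter at most $1$. Let $\gamma\le1/2$ be a power of two with $\gamma=\Theta\big((\log^3T/T)^{1/(d+1)}\big)$. The scales are now $r\in\{\gamma,2\gamma,\ldots,1\}$. For each scale we take a set $P_r\subseteq\cX$ such that
\begin{equation}\label{eq:nets}
|P_r|=O\Big(\frac{\log T}{r\gamma^{d-1}}\Big),\qquad P_r\text{ meets every ellipsoid in }\cX\text{ of volume at least }c_0r\gamma^{d-1}.
\end{equation}
Here $c_0>0$ is a sufficiently small constant. By Lemma~\ref{lm:net}, random sets satisfy \eqref{eq:nets} at all scales with probability at least $1-1/T$. A failure adds at most $1$ to the expected regret (the learner plays arbitrarily if its linear program is infeasible), so we assume \eqref{eq:nets} from now on. Let $P:=\bigcup_rP_r$.

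Every $y\in\cX$ is within distance $\gamma$ of $P_\gamma$, because $y+\gamma(\cX-y)$ contains a ball of volume $\Omega(\gamma^d)$.

\subsection{Probes that Surround the Minimum}

In the next lemma, $p_0$ is the anchor and $m_i$ measures the cost of playing the probe $p_i$.

\begin{lemma}\label{lm:probes}
There is a constant $\Lambda\ge1$ with the following property. For every field $g$, there are a scale $r$, distinct points $p_0,\ldots,p_k\in P_r$, and powers of two $m_0,\ldots,m_k$ such that
\begin{gather}
k\le\Lambda,\qquad m_0=\gamma,\qquad\gamma\le m_i\le\Lambda r,\qquad\|p_i-p_0\|\le\Lambda r\qquad\text{for all }i,\label{eq:shape}\\
\ip{g(p_i)}{p_i-p_0}\le2m_i,\qquad\ip{g(p_0)}{p_0-p_i}\le\Lambda\gamma\qquad\text{for all }i,\label{eq:cost}\\
\min_{0\le i\le k}\Big\{\ip{g(p_i)}{p_i-s}+\frac{m_i\|s-p_i\|}{\Lambda r}\Big\}\le\Lambda\gamma\qquad\text{for all }s\in\cX.\label{eq:cut}
\end{gather}
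\end{lemma}

\begin{proof}
\emph{The scale.} Let $f$ be the convex function associated with $g$, let $x^*$ minimize $f$ on $\cX$, and put
\[
K:=\{x\in\cX:f(x)\le f(x^*)+\gamma\}.
\]
This set contains $x^*+(\gamma/\sqrt d)(\cX-x^*)$, and hence a ball of radius $\Omega(\gamma)$. Let $r$ be the smallest scale with $r\ge\operatorname{diam}K$. Then $K$ contains a point at distance $\Omega(r)$ from the center of that ball, so $\operatorname{vol}K=\Omega(r\gamma^{d-1})$.

Take $z+E\subseteq K\subseteq z+dE$ from Lemma~\ref{lm:john}, and let $\|\cdot\|_E$ be the norm with unit ball $E$. We have $\|y\|\le r\|y\|_E$ for all $y$. If $c_0$ is small enough, $P_r$ meets every translate of $E/4$ that lies in $\cX$.

\emph{The anchor.} Choose $p_0\in P_r\cap(z+E/2)$, so that $p_0+E/2\subseteq K$. For $w\in K$ we have $\ip{g(p_0)}{w-p_0}\le f(w)-f(p_0)\le\gamma$. Therefore
\begin{equation}\label{eq:anchor}
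|\ip{g(p_0)}{y}|\le2\gamma\|y\|_E\qquad\text{for all }y\in\R^d.
\end{equation}

\emph{The probes.} Put $D:=14d$. Let $y_1,\ldots,y_k$ be a maximal $1/4$-separated subset, in the norm $\|\cdot\|_E$, of
\[
\Sigma:=\{y\in\cX:\|y-p_0\|_E=D\}.
\]
The set $\Sigma$ may be empty. A volume comparison gives $k\le(8D+1)^d$. The ellipsoid $\frac12y_i+\frac12(p_0+E/2)$ is a translate of $E/4$ inside $\cX$, so it contains a point $p_i\in P_r$. Thus
\[
p_i=\tfrac12(y_i+w_i)\text{ for some }w_i\in K,\qquad 6d<\|p_i-p_0\|_E\le D.
\]
We claim that $f(p_i)>f(x^*)+2\gamma$. Otherwise $(p_i+x^*)/2\in K$. Since $K$ has $E$-diameter at most $2d$, this would give $\|p_i-x^*\|_E\le4d$ and $\|p_i-p_0\|_E\le6d$.

Let $e_i:=\ip{g(p_i)}{p_i-p_0}$. Then $\gamma\le f(p_i)-f(p_0)\le e_i\le\sqrt d\,Dr$. Let $m_i$ be the power of two with $m_i\le e_i<2m_i$, and let $m_0:=\gamma$. Together with \eqref{eq:anchor}, this proves \eqref{eq:shape} and \eqref{eq:cost} for large enough $\Lambda$.

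For $w\in K$ we have $\ip{g(p_i)}{w-p_i}\le f(w)-f(p_i)\le0$, that is, $\ip{g(p_i)}{w-p_0}\le e_i$. Apply this to all $w\in p_0+E/2$, and then to $w_i$ using $y_i-p_0=2(p_i-p_0)-(w_i-p_0)$. We get
\begin{equation}\label{eq:probe}
|\ip{g(p_i)}{y}|\le2e_i\|y\|_E\ \text{ for all }y\in\R^d,\qquad\ip{g(p_i)}{y_i-p_0}\ge e_i.
\end{equation}

\emph{The targets.} Fix $s\in\cX$ and let $\lambda:=\|s-p_0\|_E/D$. We take $\Lambda\ge9D$. If $\lambda<4$, then by \eqref{eq:anchor} the term $i=0$ in \eqref{eq:cut} is at most $8D\gamma+4D\gamma/\Lambda\le\Lambda\gamma$.

If $\lambda\ge4$, then $y:=p_0+(s-p_0)/\lambda$ lies in $\Sigma$, so $\|y-y_i\|_E\le1/4$ for some $i$. By \eqref{eq:probe}, $\ip{g(p_i)}{y-p_0}\ge e_i/2$. Hence
\[
\ip{g(p_i)}{s-p_i}\ge\lambda e_i/2-e_i\ge\lambda m_i/4,\qquad\text{while}\qquad\|s-p_i\|\le2\lambda Dr.
\]
So the $i$th term in \eqref{eq:cut} is at most $0$. Finally, we delete repeated probes, which affects none of the claims.
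\end{proof}

\subsection{The Learner}

\paragraph{Plans.}
Fix a $\gamma$-net of $[-1,1]^d$ of size $O(\gamma^{-d})$. A plan consists of a scale $r$, distinct points $p_0,\ldots,p_k\in P_r$, powers of two $m_0,\ldots,m_k$ satisfying \eqref{eq:shape}, and guessed gradients $h_0,\ldots,h_k$ from the net. There are $\mathrm{poly}(T)$ plans.

The plan plays $p_i$ with probability $\pi_i:=\gamma/(2\Lambda m_i)$ for $i\ge1$, and plays $p_0$ with the remaining probability $\pi_0\ge1/2$. Thus
\begin{equation}\label{eq:pi}
\frac{\gamma}{2\Lambda m_i}\le\pi_i\le\frac\gamma{m_i}\qquad\text{for }0\le i\le k.
\end{equation}
For a target $s$, let $i(s)$ attain the minimum in \eqref{eq:cut} when each $g(p_i)$ is replaced by $h_i$.

\paragraph{Bins and tests.}
A bin is a pair $\theta=(r,p)$ with $p\in P_r$. It receives the rounds in which the plan has scale $r$ and the learner plays $p$. It has one test for each $s\in P_\gamma$, with rate $\eta_\theta:=\gamma/(C_2r)$. The test has $U=Y=v=0$ unless the plan has scale $r$ and $p=p_j$ for some $j$. In that case, put $i:=i(s)$, $A:=(2\Lambda+5)\gamma$ and $G_l:=\I[x=p_l]\,\hat g/\pi_l$, and define
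\begin{align*}
U&:=\I[x=p_j]\big(\ell(p_j)-\ell(s)\big)-A,\\
Y&:=\pi_j\big(\ip{G_j}{p_j-p_0}+\ip{G_0}{p_0-p_i}+\ip{G_i}{p_i-s}\big)-A,\\
v&:=C_1\big(r^2+\pi_jm_i\|s-p_i\|/\gamma\big).
\end{align*}

\begin{lemma}\label{lm:certd}
For suitable constants $C_1$ and $C_2$, these tests satisfy Definition~\ref{def:test}, and every field is certified by some plan.
\end{lemma}

\begin{proof}
We have $\E[G_l]=g(p_l)$. Applying the subgradient inequality to each step of the path $p_j,p_0,p_i,s$ gives $\E[U]\le\E[Y]$. By \eqref{eq:shape} and $A=O(r)$,
\begin{align*}
\E[U^2]&=O\big(r^2+\pi_j\|s-p_i\|^2\big),\\
\E[Y^2]&=O\Big(r^2+\pi_j^2\Big(\frac{r^2}{\pi_j}+\frac{r^2}{\pi_0}+\frac{\|s-p_i\|^2}{\pi_i}\Big)\Big).
\end{align*}
Use \eqref{eq:pi}, $\pi_0\ge1/2$, $m_i\ge\gamma$ and $\|s-p_i\|\le1$. The sum of the two moments is then at most $v$ if $C_1$ is large. Also $|U|$ and $|Y|$ are $O(r/\gamma)$, since $1/\pi_l\le2\Lambda^2r/\gamma$ and $r\ge\gamma$. So the remaining requirements hold if $C_2$ is large. We also take $C_2\ge3\Lambda C_1$.

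Given a field $g$, take the scale, points and costs from Lemma~\ref{lm:probes}, and take guesses with $\|h_l-g(p_l)\|\le\gamma$. Replacing $g(p_l)$ by $h_l$ changes each term in \eqref{eq:cut} by at most $\gamma$. So for $i=i(s)$,
\[
\ip{g(p_i)}{p_i-s}\le(\Lambda+2)\gamma-\frac{m_i\|s-p_i\|}{\Lambda r}.
\]
Combining this with \eqref{eq:cost} and $\pi_jm_j\le\gamma$ gives
\[
\mu\le(2\Lambda+4)\gamma-A-\frac{\pi_jm_i\|s-p_i\|}{\Lambda r}=-\gamma-\frac{\pi_jm_i\|s-p_i\|}{\Lambda r}.
\]
On the other hand,
\[
3\eta_\theta v=\frac{3C_1}{C_2}\Big(\gamma r+\frac{\pi_jm_i\|s-p_i\|}{r}\Big)\le\gamma+\frac{\pi_jm_i\|s-p_i\|}{\Lambda r}.
\]
Hence the plan certifies $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Run the learner of Lemma~\ref{lm:master}, with the tests grouped by bin. Restricting all swap targets to $P_\gamma$ costs at most $\gamma T$. In each round, the allowance $A$ is subtracted in the tests of at most $\Lambda+1$ bins. So \eqref{eq:bins} gives
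\[
\sr\le\gamma T+(\Lambda+1)AT+\sum_\theta\max_{c\in\mathcal C_\theta}(S_c)_+.
\]
By \eqref{eq:nets}, $\sum_\theta1/\eta_\theta=\sum_r|P_r|\,C_2r/\gamma=O(\gamma^{-d}\log^2T)$. Applying \eqref{eq:master} with $n=|P_\gamma|$,
\[
\E[\sr]=O\big(\gamma T+\gamma^{-d}\log^3T\big)=O\big(T^{d/(d+1)}(\log T)^{3/(d+1)}\big).
\]
The running time is polynomial because there are $\mathrm{poly}(T)$ points, plans and tests.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. The notation of this section is independent of the previous three. Write $x=(u,z)$, with $u\in[-1,1]$ and $z\in Z:=[-1,1]^{d-1}$. We assume that $T$ is large, and write $a\gtrsim b$ for $a\ge b\exp(-O(\sqrt{\log T}))$. Set
\begin{gather*}
J:=\lceil\sqrt{\ln T}\rceil,\qquad B:=\lfloor T^{1/((d+1)J)}\rfloor,\qquad n:=\lfloor B/40\rfloor^{d-1},\qquad r_j:=B^{-j},\qquad\gamma:=r_J,\\
T':=n^J\gamma^{-2},\qquad\omega:=B^{-(d+1)},\qquad\varepsilon:=B^{-(2d+4)},\qquad h:=\varepsilon\gamma/4.
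\end{gather*}
Then $\ln B=\Theta(\sqrt{\ln T})$, $T'\le T$, and $\gamma T'\gtrsim T^{d/(d+1)}$.

\subsection{The Adversary}

\paragraph{The tree.}
Take a complete $n$-ary tree of depth $J$. Write $|v|$ for the depth of a node $v$, and count $v$ among its own ancestors. Each node has a center $c_v\in Z$, and the root has center $0$. The children of a node of depth $j$ have centers within $r_j/4$ of its center and at mutual distance at least $10r_{j+1}$. A volume comparison shows that there is room for $n$ of them. All descendants of $v$ have centers within $r_{|v|}/3$ of $c_v$.

For a non-root node $v$, its \emph{core} and \emph{halo} are the balls about $c_v$ of radii $r_{|v|}$ and $4r_{|v|}$. The core of the root is $Z$. The halo of a node lies in the core of its parent, and two halos are disjoint unless one node is an ancestor of the other.

In the first $T'$ rounds the leaves are visited in depth-first order, for $\gamma^{-2}$ rounds each. The \emph{window} of a node is the set of rounds spent at leaves below it. Let $c_t$ be the center of the leaf visited in round $t$. Let $D_t$ be the set of nodes whose window ended before round $t$ and whose parent's window contains $t$.

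\paragraph{A tilted valley.}
Put $\alpha:=1/\ln(1/\gamma)$, $R_t(z):=(\gamma^2+\|z-c_t\|^2)^{1/2}$, and $F_t:=R_t^{1+\alpha}$. On $Z$ we have $1/e\le R_t^\alpha\le2$, and differentiation gives
\begin{equation}\label{eq:F}
\nabla F_t(z)=(1+\alpha)R_t(z)^{\alpha-1}(z-c_t),\qquad\|\nabla F_t\|\le4,\qquad\frac{\alpha}{eR_t}\,\mathrm{Id}\preceq\nabla^2F_t\preceq\frac4{R_t}\,\mathrm{Id}.
\end{equation}
Each non-root node $w$ gets an independent uniform sign $\sigma_w$. Let $\chi_w:Z\to[0,1]$ be continuous, equal to $1$ within distance $2r_{|w|}$ of $c_w$, and equal to $0$ outside the halo of $w$. Define
\[
\psi_t:=\varepsilon\sum_{w\in D_t}\sigma_wr_{|w|}\chi_w,\qquad
H_t(u,z):=\max_{y\in Z}\big\{F_t(y)+\ip{\nabla F_t(y)}{z-y}+u\psi_t(y)\big\}.
\]
The function $H_t$ is convex, and a maximizer $y$ gives the subgradient $(\psi_t(y),\nabla F_t(y))$. The nodes $w\in D_t$ have disjoint halos, each at distance at least $r_{|w|}$ from $c_t$. Hence $|\psi_t|\le\varepsilon R_t$.

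\paragraph{Silent rounds.}
By time $\tau$ we mean the moment just after round $\tau$. The \emph{checkpoints} of a node $a$ are the times at which a window of one of its descendants of depth $\min(|a|+d+1,J)$ begins or ends. At each checkpoint, independently with probability
\[
q:=\frac1{4(J+1)n^{d+1}},
\]
the node $a$ \emph{aborts}, which makes all later rounds of its window \emph{silent}. Rounds after $T'$ are silent too, and all other rounds are \emph{active}. By a union bound, each round $t\le T'$ is active with probability at least $1/2$.

\paragraph{Losses and feedback.}
In silent rounds the loss and the feedback are zero. Let $\beta:=1/\ln T$, and let $(\zeta_t,o_t)$ be independent pairs of uniform signs with $\E[\zeta_to_t]=\beta$. In an active round,
\[
\ell_t(u,z):=\tfrac16\big(H_t(u,z)+\beta\zeta_tu\big),\qquad\hat g_t:=\tfrac16\big(\psi_t(y)+o_t,\ \nabla F_t(y)\big),
\]
where $y$ is the lexicographically first maximizer at $x_t$. Since $\E[o_t\mid\zeta_t]=\beta\zeta_t$, this is a valid oblivious adversary for Problem~\ref{prob:main}.

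\subsection{Analysis}

We need two lemmas. The first describes the gain from a swap without the noise term.

\begin{lemma}\label{lm:gain}
Let $t\le T'$. Let $x=(u,z)$ and $x+\Delta$ lie in $\cX$, where $\Delta=(\Delta_u,\Delta_z)$ and $\|\Delta_z\|\le h$. Then there is $y\in Z$ with
\[
H_t(x)-H_t(x+\Delta)\ge-\psi_t(y)\Delta_u-\ip{\nabla F_t(y)}{\Delta_z},\qquad\|\nabla F_t(y)-\nabla F_t(z)\|\le8\omega.
\]
Moreover, for every node $v$ whose core contains $z$:
\begin{enumerate}
\item[(a)] if $t$ precedes the window of $v$, then $\psi_t(y)=0$;
\item[(b)] if $t$ is in that window, then $|\psi_t(y)|\le\varepsilon r_{|v|+1}$, and $\psi_t(y)=0$ when $v$ is a leaf;
\item[(c)] if $t$ follows that window, then $\psi_t(y)=\varepsilon\sigma_ar_{|a|}$ for some non-root ancestor $a$ of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be a maximizer in the definition of $H_t(x+\Delta)$. The first inequality is the subgradient inequality at $x+\Delta$. Put $z':=z+\Delta_z$ and $\bar R:=\max(R_t(y),R_t(z'))$. Comparing $y$ with the candidate $z'$ and using \eqref{eq:F},
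\[
\frac{\alpha\|y-z'\|^2}{2e\bar R}\le F_t(z')-F_t(y)-\ip{\nabla F_t(y)}{z'-y}\le|\psi_t(y)|+|\psi_t(z')|\le2\varepsilon\bar R.
\]
So $\|y-z'\|\le\sqrt{4e\varepsilon/\alpha}\,\bar R\le\omega\bar R/8$. Since $R_t$ is $1$-Lipschitz and $h\le\varepsilon R_t(z)$, it follows that $\|y-z\|\le\omega R_t(z)$. On the segment from $z$ to $y$ we have $R_t\ge R_t(z)/2$, so \eqref{eq:F} gives the second inequality.

If $v$ is the root, only (b) applies, and it is immediate. Otherwise, let $a:=v$ in case (b). In cases (a) and (c), let $a$ be the highest ancestor of $v$ whose window does not contain $t$. Both $z$ and $c_t$ lie in the core of the parent of $a$. Thus $R_t(z)=O(Br_{|a|})$ and $\|y-z\|\le r_{|a|}$. It follows that $\chi_a(y)=1$, and that $\chi_w(y)=0$ unless $w$ is an ancestor or a descendant of $a$. Of these nodes, $D_t$ contains none in case (a), only strict descendants of $v$ in case (b), and exactly $a$ in case (c).
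\end{proof}

Number the distinct points played in active rounds as $k=1,2,\ldots$, in order of first appearance, and call them bins. Let bin $k$ be the point $(u_k,z_k)$, let $T_k$ be its set of active rounds, and put $N_k:=|T_k|$. We have $\sr=\sum_{k\le T}\reg_k$, with $\reg_k$ as in \eqref{eq:bins} and unused indices contributing zero. Put $s_k:=1$ if $u_k\le0$ and $s_k:=-1$ otherwise. Then $u_k$ can be moved by up to $1$ in direction $s_k$.

Let $\mathcal F$ be generated by the signs $\sigma_w$, the abort coins, the signs $o_t$, and the learner's randomness. It determines the entire play. The second lemma says that the noise often favors a move in direction $s_k$.

\begin{lemma}\label{lm:noise}
There are a constant $c>0$ and an event in $\mathcal F$ of probability at least $1-2T^{-3}$ on which every bin satisfies
\[
\Pr\Big[-s_k\sum_{t\in T_k}\zeta_t\ge c\sqrt{N_k}\ \Big|\ \mathcal F\Big]\ge c.
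\]
\end{lemma}

\begin{proof}
The sign $o_t$ is independent of the past, of $x_t$, and of whether round $t$ is active. So the signs $o_t$ in the successive rounds of bin $k$, padded with fresh signs, are independent and uniform. Apply Hoeffding's inequality and a union bound over the bin and the number of terms. With probability at least $1-2T^{-3}$, all bins have $|\sum_{t\in T_k}o_t|\le\sqrt{10N_k\ln T}$.

Given $\mathcal F$, the $\zeta_t$ are independent with means $\beta o_t$. On the event above, $-s_k\sum_{t\in T_k}\zeta_t$ therefore has conditional mean $o(\sqrt{N_k})$. Its centered version $X$ has $\E X^2=(1-\beta^2)N_k$ and $\E X^4=O(N_k^2)$. H\"older's inequality gives $\E X_+=\frac12\E|X|=\Omega(\sqrt{N_k})$. The Paley--Zygmund inequality for $X_+$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call a round of $T_k$ \emph{close} if $z_k$ lies in the core of the current leaf. Let $N_k^{\rm cl}$ be the number of close rounds.

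\emph{Step 1: close rounds.}
The point $z_k$ lies in the core of at most one leaf $v$, so $N_k^{\rm cl}\le\gamma^{-2}$. Condition on the play up to the end of the window of $v$, and suppose that $N_k^{\rm cl}\ge1$. The signs of the non-root ancestors of $v$ have not yet affected any loss, so they all equal $-s_k$ with probability $2^{-J}$. In that case, by Lemma~\ref{lm:gain}, the move $\Delta=(s_k,0)$ increases no $H_t$. By Lemma~\ref{lm:noise}, with constant probability the noise term then gains at least $c\beta\sqrt{N_k}/6\ge c\beta\gamma N_k^{\rm cl}/6$. Allowing for the exceptional event of that lemma,
\begin{equation}\label{eq:close}
\E[\reg_k]+O(T^{-2})\gtrsim\gamma\,\E[N_k^{\rm cl}].
\end{equation}

\emph{Step 2: the other rounds create an imbalance.}
Put $Y_k(\tau):=\sum_{t\in T_k,\,t\le\tau}\nabla F_t(z_k)$. For a power of two $M\le2T$, say that bin $k$ is \emph{$M$-exposed} at $(\tau,v)$ if the following hold:
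\begin{itemize}
\item $z_k$ is in the core of $v$, and the window of a child of $v$ begins or ends at time $\tau$;
\item the bin has at most $M$ active rounds up to time $\tau$, and $\|Y_k(\tau)\|\ge M/(80Jn)$.
\end{itemize}
We claim that
\begin{equation}\label{eq:dichotomy}
N_k\le2N_k^{\rm cl}+\sum_MM\cdot\I[\text{bin $k$ is ever $M$-exposed}].
\end{equation}
Suppose that $N_k>2N_k^{\rm cl}$, and take $M$ with $M/2<N_k\le M$. For a round that is not close, let $v$ be the deepest ancestor of the current leaf whose core contains $z_k$, and let $w$ be the child of $v$ above that leaf. At most $Jn$ pairs $(v,w)$ arise, so one of them accounts for at least $N_k/(2Jn)$ rounds.

For that pair, put $\rho:=\|z_k-c_w\|>r_{|w|}\ge\gamma$ and $\nu:=(z_k-c_w)/\rho$. Throughout the window of $w$, we have $\ip{z_k-c_t}{\nu}\ge2\rho/3$ and $R_t(z_k)\le5\rho/3$. By \eqref{eq:F}, $\ip{\nabla F_t(z_k)}{\nu}\ge1/10$ in that window. So $Y_k$ moves by at least $N_k/(20Jn)$ across it, and at one of its two ends $\|Y_k\|\ge N_k/(40Jn)\ge M/(80Jn)$. This proves \eqref{eq:dichotomy}.

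\emph{Step 3: an imbalance can become permanent.}
Fix $k$ and $M$. Condition on the play up to the first time $\tau$ at which bin $k$ is $M$-exposed, and let $v$ be the highest node witnessing this. Let $a$ be the ancestor of $v$ of depth $\max(0,|v|-d)$. Then $\tau$ is a checkpoint of $a$. Neither the coin of $a$ at this checkpoint nor the signs of the ancestors of $a$ have affected any round so far. So with probability at least $q2^{-J}\gtrsim1$, the node $a$ aborts at time $\tau$ and all its non-root ancestors have sign $-s_k$.

On this event, consider the move
\[
\Delta_z:=-h\,\frac{Y_k(\tau)}{\|Y_k(\tau)\|},\qquad
\Delta_u:=\begin{cases}0&\text{if $a$ is the root,}\\ s_k\gamma/r_{|a|}&\text{otherwise.}\end{cases}
\]
It stays in $\cX$. Indeed, by \eqref{eq:F}, $Y_k(\tau)$ is a positive multiple of $z_k-\bar c$, where $\bar c$ is a convex combination of leaf centers and $\|\bar c\|\le1/3$. So $z_k+\Delta_z$ lies on the segment from $z_k$ to $\bar c$, or within $h$ of $\bar c$.

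In rounds $t\le\tau$, parts (a) and (b) of Lemma~\ref{lm:gain} for the node $v$ give $|\psi_t(y)\Delta_u|\le\varepsilon r_{|v|+1}|\Delta_u|\le4h\omega$. Hence
\[
\sum_{t\in T_k,\,t\le\tau}\big(H_t(x_t)-H_t(x_t+\Delta)\big)\ge h\|Y_k(\tau)\|-12h\omega M\ge hMB^{-d}\gtrsim\gamma M.
\]
If $a$ is the root, there are no later active rounds. Otherwise every later active round follows the window of $a$. In such a round, part (c) for the node $a$ gives
\[
H_t(x_t)-H_t(x_t+\Delta)\ge\varepsilon r_{|a|}|\Delta_u|-4h=0\qquad\text{for }t\in T_k.
\]
By Lemma~\ref{lm:noise}, with constant probability the noise term adds a nonnegative gain. Therefore
\begin{equation}\label{eq:far}
\E[\reg_k]+O(T^{-2})\gtrsim\gamma M\Pr[\text{bin $k$ is ever $M$-exposed}].
\end{equation}

There are $O(\log T)$ values of $M$. Combining \eqref{eq:close}, \eqref{eq:dichotomy} and \eqref{eq:far} gives $\E[\reg_k]+O(T^{-2})\gtrsim\gamma\,\E[N_k]$. Summing over $k\le T$ and using $\sum_k\E[N_k]\ge T'/2$, we conclude that $\E[\sr]\gtrsim\gamma T'\gtrsim T^{d/(d+1)}$.
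\end{proof}

\appendix

\section{Related Work}\label{app:related}

\subsection{Swap Regret on Continuous Action Sets}

The closest work is \cite{HSW26}. From it we take the use of bins at several scales, and the control of each bin by four slope conditions. Two of those conditions concern points other than the one played, and their algorithm reads them from the revealed loss. Our probes supply this information from the learner's own plays, and Lemma~\ref{lm:probes} extends the approach beyond one dimension. Fishelson et al.\ \cite{FKO25} discretize the action set and build on the reduction of Blum and Mansour \cite{BM07}. The algorithms of \cite{DDFG24,PR24} avoid exponential dependence on $d$, but need a number of rounds exponential in the inverse of the average regret. Rates of order $\sqrt T$ are known in all dimensions for restricted swaps, such as linear maps \cite{AFFLS26}.

\subsection{Quantile Calibration}

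Ramalingam, Kiyani, and Roth \cite{RKR25} relate pinball swap regret to coverage conditional on the predicted threshold, under smoothness assumptions on the outcomes. Hu, Luo, Senapati, and Sharan \cite{HLSS25} bound coverage-type errors directly under a Lipschitz assumption. Corollary~\ref{cor:quantile} concerns the pinball swap regret itself and needs no assumption on the outcomes.

\subsection{Techniques}

Lemma~\ref{lm:master} belongs to the family of approachability arguments \cite{Bla56}. Its round-by-round use of the minimax theorem follows Lee et al.\ \cite{LNPR22}. Choosing the sampling distribution and the estimator together is the principle of exploration by optimization \cite{LS20}. Certifying near-optimality with finitely many subgradients is classical in cutting-plane methods \cite{NOR10}; here the query points must also come from a sparse net and have costs matched to their slopes. In the lower bound, traversing a tree with random early termination resembles the constructions of \cite{DDFG24,PR24}. Preventing a learner from cancelling earlier errors is the theme of the calibration lower bounds in \cite{QV21,DDF25}.

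\end{document}
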